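# Sensor Noise Is Tractable in Group ICA with Polylogarithmically Many Subjects

Claude

*Autonomous unpublished manuscript*

## Abstract

Group studies look for responses shared by subjects whose recordings are mixed and corrupted in different ways. When the noise is on the sensors, the likelihood of independent component analysis (ICA) is an integral over all $k$ sources, and it is NP-hard to approximate on worst-case data. MultiView ICA avoids this integral by placing the noise on the sources. We prove that the integral is tractable on data drawn from the model, once the group is large enough. For arbitrary mixing matrices and noise covariances, a polynomial-time algorithm evaluates the likelihood to small relative error and samples the posterior in total variation. Let $\kappa$ be the condition number of the pooled noise. A number of subjects polynomial in $\kappa\log k$ suffices for any source law made of finitely many atoms and a density of bounded variation, which includes sparse sources. For finite alphabets, $O(\log(\kappa\log k))$ subjects suffice. Under a standard lattice assumption, this order is optimal for sampling binary sources when $(\log k)^C\le\kappa\le k$. As a consequence, the Cramér–Rao bound is attained in polynomial time from a pilot estimate.

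## 1 Introduction

Neuroimaging studies often record many people under the same stimulus. Each subject then provides a noisy linear mixture of a shared response. Group ICA estimates the mixtures and the response by assuming that the response has independent components.

A likelihood is desirable here, since it gives efficient estimates of the mixing and optimal estimates of the response. However, in the natural model the noise is added at the sensors [3], and it couples all the sources. For mixture source laws, exact inference involves exponentially many terms [4, 5]. Richard et al. [1] therefore introduced MultiView ICA, where the noise is added to the sources and the integral factorizes. This leaves open whether a group study has to give up the sensor-noise model to be tractable.

Three facts suggest that it does. First, pooling subjects shrinks the noise but need not decorrelate it, so the factorization does not return in the limit. Second, ambiguity is slow to disappear. With sparse sources and $m$ subjects, about $k/\sqrt m$ active sources are lost in the noise, so the support remains uncertain until $m$ is of order $k^2$. Third, the problem is hard on worst-case data. For binary sources and any fixed $m\geq4$, it contains the low-temperature antiferromagnetic Ising model on cubic graphs, already at condition number 3. That partition function cannot be approximated unless NP = RP [7].

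We show that the likelihood is nevertheless tractable on data generated by the model. The algorithm adds artificial noise until the MultiView ICA assumption holds exactly, and then removes this noise gradually. Each intermediate distribution is, up to a negligible error, a correctly specified posterior. This forces the non-Gaussian behaviour onto a sparse, well-spread set of sources, whatever the mixing matrices are.

**Contribution** In Section 2.1, we state the main theorem and the number of subjects it requires. Section 2.2 gives the algorithm and the weak Poincaré inequality behind it. Section 2.3 derives asymptotic efficiency, and Section 2.4 gives lower bounds. In Section 3, we compare these results with earlier work.

## 2 Inference for shared responses under sensor noise

**Notation** We write $\varphi_\Sigma$ for the density of $\mathcal N(0,\Sigma)$, and $\varphi=\varphi_1$. Norms are Euclidean for vectors and spectral for matrices. The principal submatrix of $V$ on a set $T$ is $V_{TT}$, and $\operatorname{osc}g=\sup g-\inf g$. *The proofs are in the appendix.*

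### 2.1 Model, likelihood and main result

We observe

$$x^i=A^is+n^i,\qquad n^i\sim\mathcal N(0,\Sigma^i),\qquad i=1,\dots,m. \tag{1}$$

The sources $s_1,\dots,s_k$ are independent with a known law $\nu$. The noises are independent of each other and of $s$. The $A^i$ may be rectangular, and the $\Sigma^i$ are arbitrary positive definite matrices. We assume that the pooled precision is invertible, and set

$$\Gamma=\Big(\sum_i (A^i)^\top(\Sigma^i)^{-1}A^i\Big)^{-1},\qquad y=\Gamma\sum_i (A^i)^\top(\Sigma^i)^{-1}x^i .$$

Then $y=s+\mathcal N(0,\Gamma)$, and the posterior of $s$ depends on the data only through $y$. Up to an explicit factor (Appendix A), the likelihood is

$$Z(y)=\int\varphi_\Gamma(y-s)\prod_{j=1}^k\nu(ds_j). \tag{2}$$

In MultiView ICA, $\Gamma$ is a multiple of the identity. In general, let $\tau=\|\Gamma\|$ and let $\kappa$ be the condition number of $\Gamma$.

The source law enters through one scalar quantity. Write $\nu=d(t)\,dt+\nu_{\rm sing}$, and let $\omega(h)=\sup_{|t|\le h}\|d(\cdot+t)-d\|_{L^1}$. Let $\mathcal A\subset\mathbb R$ be a finite set with smallest gap $\Delta$, where $\Delta=\infty$ if $|\mathcal A|\le1$. Define

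$$\rho=\nu_{\rm sing}(\mathbb R\setminus\mathcal A)+(1+|\mathcal A|)\,\omega(\sqrt\tau)+e^{-\Delta^2/(12\tau)}. \tag{3}$$

It measures the mass of $\nu$ that looks neither flat nor like an isolated atom at the scale of the noise.

We count arithmetic operations, Gaussian draws, and calls to scalar routines for $\nu$: one-dimensional integration, minimization and sampling. The closed form of [1] also relies on a scalar integral. For finite alphabets, all these routines are elementary.

**Theorem 1 (Tractability of the sensor-noise model).** *There is an absolute constant $C$ with the following property. Let $0<\delta\le1/2$, $N=10k\kappa/\delta$ and $\Lambda=\kappa\log N$. Suppose that a set $\mathcal A$ is given for which*

$$\rho\le\Lambda^{-C}. \tag{4}$$

*Then Algorithm 1 uses at most $N^C$ operations in expectation, and returns $\hat Z$ and $\hat s$ such that, for data drawn from (1),*

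$$\mathbb P\big(|\log\hat Z-\log Z(y)|>\delta\big)\le\delta,\qquad \mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\hat s\mid y),\mathrm{Law}(s\mid y)\big)\le\delta .$$

The mixing matrices need not be random, sparse, incoherent or close to orthogonal. The exponent of the running time depends on neither $\kappa$ nor $\nu$.

**Corollary 2 (Number of subjects).** *Suppose that $\frac1m\sum_i(A^i)^\top(\Sigma^i)^{-1}A^i\succeq\sigma^{-2}I$. Condition (4) holds in each of the following cases.*

1. *The support of $\nu$ is finite, and $m\ge C_\nu\sigma^2\log\Lambda$.*
2. *The support of $\nu_{\rm sing}$ is finite, $\omega(h)=O(h^a)$ for some $a>0$, and $m\ge\sigma^2\Lambda^{C_\nu}$.*
3. *The law $\nu$ has no singular continuous part, and $m\ge\sigma^2M_\nu(\Lambda)$.*

*The constant $C_\nu$ and the finite function $M_\nu$ depend only on $\nu$.*

The second case includes every density of bounded variation, with or without finitely many atoms. In particular it covers Bernoulli–Gaussian and Bernoulli–Laplace sources with any fixed proportion of active entries.

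### 2.2 Annealing from the MultiView posterior

Rescale the sources so that the smallest eigenvalue of $\Gamma$ is 2. This leaves $\rho$ unchanged and gives $\tau=2\kappa$. For a large absolute constant $C_0$, set

$$\lambda=\lceil C_0\log N\rceil,\qquad v=2\kappa,\qquad R^2=2(v+1)\lambda,$$

$$\eta=\frac1{600v\lambda^2R^2},\qquad \ell=\Big\lceil\frac{\lambda}{\log(1/\eta)}\Big\rceil,\qquad L=\lceil25k^2R^4\rceil .$$

**A path to source noise** We first move one unit of noise onto the sources. Write $z=s+\mathcal N(0,I)$ and $y=z+\mathcal N(0,\Gamma-I)$. The $z_j$ are independent with the smoothed density $p=\nu*\varphi$.

Let $\Gamma_t$, for $t=0,\dots,L$, interpolate linearly from $\Gamma_0=vI$ to $\Gamma_L=\Gamma-I$. Starting from $y_L=y$, draw

$$y_{t-1}=y_t+\mathcal N(0,\Gamma_{t-1}-\Gamma_t). \tag{5}$$

Then $y_t=z+\mathcal N(0,\Gamma_t)$, with $I\preceq\Gamma_t\preceq vI$. The vector $u=y_0$ follows a source-noise model: the pairs $(z_j,u_j)$ are independent.

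**Regular and irregular sources** Near each $u_j$, we split $p$ into a Gaussian or constant piece $\alpha_j\gamma_j$ and a remainder.

- If $\operatorname{dist}(u_j,\mathcal A)\le R$, source $j$ has *atomic type*. With $a_j$ the nearest point of $\mathcal A$, set $\gamma_j(z)=\varphi(z-a_j)$ and $\alpha_j=\nu(\{a_j\})$.
- Otherwise it has *flat type*. Set $\gamma_j=1$ and $\alpha_j=\min_{|z-u_j|\le R}p(z)$.

If one type is very rare, it is merged with the other as described in Appendix B.1. Define the nonnegative weights

$$w_j(z,0)=\alpha_j\gamma_j(z),\qquad w_j(z,1)=\big(p(z)-\alpha_j\gamma_j(z)\big)\mathbf 1_{|z-u_j|\le R},$$

and the following distributions on $\mathbb R^k\times\{0,1\}^k$:

$$\pi_t(z,b)=\frac1{Z_t}\,\varphi_{\Gamma_t}(y_t-z)\prod_jw_j(z_j,b_j). \tag{6}$$

We call source $j$ *irregular* if $b_j=1$. The regular coordinates are jointly Gaussian given the rest, and we integrate them out. The remaining state is $\xi$, where $\xi_j=\varnothing$ if $b_j=0$ and $\xi_j=z_j$ otherwise. Its law, still written $\pi_t$, is $W_t(\xi)/Z_t$ for the explicit weight (8) of Appendix A. The distribution $\pi_0$ is a product, and $Z_0$ is a product of scalar integrals, as in MultiView ICA.

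**Block updates** Let $V_t=(\Gamma_t^{-1}+I_{\rm at})^{-1}$, where $I_{\rm at}$ is the diagonal indicator matrix of the sources of atomic type. Then $I/2\preceq V_t\preceq vI$. Join $i\neq j$ by an edge if $|(V_t)_{ij}|>\eta v$. Let $\mathcal B_t$ be the family of nonempty connected sets of at most $\ell$ sources. A *block update* picks $B\in\mathcal B_t$ uniformly and resamples $\xi_B$ from $\pi_t(\cdot\mid\xi_{B^c})$.

**Proposition 3 (Weak Poincaré inequality).** *Assume (4). There are functions $\beta_t\ge0$ of $(y_0,y_t)$, with $\mathbb E\beta_t\le300k\eta^{-2}2^{-\lambda}$, such that every bounded function $g$ of $\xi$ satisfies*

$$\operatorname{Var}_{\pi_t}(g)\le4\sum_{B\in\mathcal B_t}\mathbb E_{\pi_t}\operatorname{Var}_{\pi_t}(g\mid\xi_{B^c})+\beta_t(\operatorname{osc}g)^2. \tag{7}$$

The proof takes two independent samples from $\pi_t$. After averaging over the data, each has a sparse irregular set with independent coordinates. The two sets depend on each other in an unknown way, but the Park–Pham theorem [22] compares their union with an independent random set. The union thus splits into small, weakly interacting components. Exchanging components between the two samples is then a high-temperature Ising model.

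> **Algorithm 1: Likelihood and posterior under sensor noise**
>
> **Input:** $y$, $\Gamma$, $\nu$, $\mathcal A$, $\delta$.
>
> 1. Draw the path (5), and compute the weights $w_j$ and the number $Z_0$.
> 2. Draw $\xi^{(0)}\sim\pi_0$. For $t=1,\dots,L$, obtain $\xi^{(t)}$ from $\xi^{(t-1)}$ by $4\lambda|\mathcal B_t|$ block updates for $\pi_t$.
> 3. Complete $\xi^{(L)}$ to a vector $z$ by Gaussian conditioning. Draw each $\hat s_j$ from the law proportional to $\varphi(z_j-s)\nu(ds)$.
> 4. Repeat step 2 independently $L'=O(L^2\lambda/\delta^2)$ times on the same path. Let $\hat r_t$ be the average of $W_{t+1}(\xi^{(t)})/W_t(\xi^{(t)})$.
>
> **Return** $\hat s$ and $\hat Z=Z_0\prod_{t<L}\hat r_t$.

### 2.3 Asymptotic efficiency

Posterior samples provide the gradient of the log-likelihood, and hence one step of Fisher scoring. Let $\theta$ collect the free entries of all the $A^i$ and $\Sigma^i$. Let $\theta_0$ be a pilot value, with Fisher information $J$. Let $M\ge2$ bound the total number of sensors and, at $\theta_0$, the norms of $A^i$, $\Sigma^i$, $(\Sigma^i)^{-1}$, $\Gamma$ and $J^{-1}$.

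**Proposition 4 (Efficiency in polynomial time).** *Let $\nu$ have all moments. There is a constant $C'$ such that, if $n\ge M^{C'}$ and (4) holds at $\theta_0$ with $\delta=n^{-3}$, an estimator computed from $n$ independent samples in $n^{C'}$ expected operations satisfies*

$$\sup_{\|\theta-\theta_0\|\le n^{-1/3}}n\,\mathbb E_\theta\|\hat\theta-\theta\|^2\le\operatorname{tr}(J^{-1})+o(1),\qquad n\to\infty .$$

The numbers of sources and subjects may grow polynomially with $n$.

### 2.4 Limits on the number of subjects

We use the subexponential form of the learning with errors assumption [25].

**Assumption LWE.** There is $c_0>0$ such that the following holds for all large $n_0$ and all primes $q\in[n_0^{79},n_0^{81}]$. Let $X\in\mathbb Z_q^{r\times n_0}$, with $r\le n_0^2$, and $a\in\mathbb Z_q^{n_0}$ be uniform. Let $e$ have independent rounded $\mathcal N(0,n_0)$ entries. Then circuits of size $2^{n_0^{c_0}}$ distinguish $(X,Xa+e)$ from uniform with advantage at most $2^{-n_0^{c_0}}$.

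Call a distribution of instances *hard* if no circuit of size $k^{O(1)}$, given $(\Gamma,y)$ to polynomially many bits, samples the posterior with expected total variation error at most $1/2$.

**Proposition 5 (Lower bounds).** *Under Assumption LWE, there are $c,C''>0$ such that the following holds whenever $(\log k)^{C''}\le\kappa\le k$. In both cases below, there is a hard distribution of instances with $\Sigma^i=I$, $(A^i)^\top A^i\succeq I$, and condition number at most $\kappa$.*

1. *The sources are uniform on $\{\pm1\}$, and $m\le c\log\kappa$.*
2. *The sources have the singular continuous law of $\sum_{l\ge1}\pm2^{-l^2}$, with independent fair signs, and $m=4^{k^2}$.*

In this range of $\kappa$, $\log\Lambda=O(\log\kappa)$ for $\delta=k^{-O(1)}$. For binary sources, the number of subjects needed for tractable sampling is therefore $\Theta(\log\kappa)$. The second case shows that the restriction on $\nu$ in Corollary 2 cannot simply be dropped.

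## 3 Related Work

**Likelihood-based ICA** For sensor noise, the exact EM algorithms of [4, 5] enumerate the states of a mixture, and [3] develops EM for groups. Variational and low-noise approximations [5, 6] are cheaper, but do not guarantee a small relative error in high dimension. MultiView ICA [1] and Shared ICA [2] obtain closed forms by making $\Gamma$ diagonal. Our algorithm starts from that closed form and reaches the general model.

**Moment methods** Noisy ICA can be learned in polynomial time from cumulants [8], and computational limits on sample size are known in the noiseless case [9]. Such methods are natural pilots. They provide neither the likelihood nor the posterior.

**Posterior sampling in linear models** Montanari and Wu [10] and Bruna and Han [11] transform the posterior into a log-concave distribution, in the spirit of Bauerschmidt and Bodineau [12]. Our variable $z$ is the same kind of device. A log-concavity criterion that holds for every $y$ cannot cover the designs that are hard in the worst case, whereas Theorem 1 does. Kumar et al. [13] sample spike-and-slab posteriors on typical data at any noise level. They need a restricted isometry design whose number of rows is cubic in the sparsity. Theorem 1 needs small pooled noise, but allows arbitrary designs and linearly many active sources.

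**Mixing on typical instances** Fast relaxation is known for random-field Ising models on lattices and bounded-degree graphs [14], and for sparse random Ising models [15]. We borrow from [14, 16] the use of weak Poincaré inequalities along a sequence of warm starts. In our setting the interaction matrix is arbitrary, and may combine dense and sparse parts.

**Tools** Duplicating a spin system and exchanging clusters between the copies are classical ideas [18, 19]. We also use the spectral condition of [17], random restrictions in the style of [20], the Park–Pham theorem [22], and the reduction of counting to sampling [23]. The different behaviour of atomic, absolutely continuous and singular laws at low noise appears in [24]. Proposition 4 follows Le Cam's one-step method, and Proposition 5 uses the lossy matrices of [26].

## 4 Conclusion

For the usual source laws and polylogarithmic condition numbers, a polylogarithmic number of subjects makes the sensor-noise likelihood tractable on data from the model. The MultiView ICA likelihood is the starting point of the computation.

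The result is theoretical. The exponents are large, and we report no experiments. We assume that the model is correctly specified, and do not address global optimization over the mixing matrices. It remains open whether a number of subjects independent of $k$ suffices when $\kappa$ is bounded.

## Broader Impact

The theorem applies to any linear Gaussian model with a product prior, including sparse regression and multi-antenna detection. Its guarantees should not be assumed for recordings with artifacts that the model does not describe.

## References

[1] H. Richard, L. Gresele, A. Hyvärinen, B. Thirion, A. Gramfort, P. Ablin. Modeling shared responses in neuroimaging studies through MultiView ICA. NeurIPS, 2020.

[2] H. Richard, P. Ablin, B. Thirion, A. Gramfort, A. Hyvärinen. Shared independent component analysis for multi-subject neuroimaging. NeurIPS, 2021.

[3] Y. Guo, G. Pagnoni. A unified framework for group independent component analysis for multi-subject fMRI data. NeuroImage, 2008.

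[4] E. Moulines, J.-F. Cardoso, E. Gassiat. Maximum likelihood for blind separation and deconvolution of noisy signals using mixture models. ICASSP, 1997.

[5] H. Attias. Independent factor analysis. Neural Computation, 1999.

[6] O. Bermond, J.-F. Cardoso. Approximate likelihood for noisy mixtures. ICA, 1999.

[7] A. Sly, N. Sun. Counting in two-spin models on $d$-regular graphs. Ann. Probab., 2014.

[8] S. Arora, R. Ge, A. Moitra, S. Sachdeva. Provable ICA with unknown Gaussian noise, with implications for Gaussian mixtures and autoencoders. NeurIPS, 2012.

[9] A. Auddy, M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

[10] A. Montanari, Y. Wu. Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv, 2024.

[11] J. Bruna, J. Han. Provable posterior sampling with denoising oracles via tilted transport. NeurIPS, 2024.

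[12] R. Bauerschmidt, T. Bodineau. A very simple proof of the LSI for high temperature spin systems. J. Funct. Anal., 2019.

[13] S. Kumar, P. Sarkar, K. Tian, Y. Zhu. Spike-and-slab posterior sampling in high dimensions. COLT, 2025.

[14] A. El Alaoui, R. Eldan, R. Gheissari, A. Piana. Fast relaxation of the random field Ising dynamics. arXiv, 2023.

[15] K. Liu, S. Mohanty, A. Rajaraman, D. X. Wu. Fast mixing in sparse random Ising models. FOCS, 2024.

[16] B. Huang, S. Mohanty, A. Rajaraman, D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. STOC, 2025.

[17] R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. Probab. Theory Related Fields, 2022.

[18] J. Lebowitz. GHS and other inequalities. Comm. Math. Phys., 1974.

[19] J. Houdayer. A cluster Monte Carlo algorithm for 2-dimensional spin glasses. Eur. Phys. J. B, 2001.

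[20] J. Bourgain, L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. Israel J. Math., 1987.

[21] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[22] J. Park, H. T. Pham. A proof of the Kahn–Kalai conjecture. J. Amer. Math. Soc., 2024.

[23] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. Theoret. Comput. Sci., 1986.

[24] Y. Wu, S. Verdú. MMSE dimension. IEEE Trans. Inform. Theory, 2011.

[25] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. J. ACM, 2009.

[26] S. Goldwasser, Y. Kalai, C. Peikert, V. Vaikuntanathan. Robustness of the learning with errors assumption. ICS, 2010.

---

# APPENDIX

## A Likelihood

Completing the square in $s$ gives

$$\prod_i\varphi_{\Sigma^i}(x^i-A^is)=\frac{\prod_i\varphi_{\Sigma^i}(x^i-A^iy)}{\varphi_\Gamma(0)}\;\varphi_\Gamma(y-s).$$

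Integrating over $s$ gives (2).

For a state $\xi$, let $T$ be the irregular set, and let $S$ be its union with the sources of atomic type. Put $\zeta_j=z_j$ on $T$ and $\zeta_j=a_j$ on $S\setminus T$. In (6), integrating a regular flat coordinate marginalizes the Gaussian density. Integrating a regular atomic coordinate convolves it with $\varphi$. Hence

$$W_t(\xi)=\varphi_{(\Gamma_t)_{SS}+I_{S\setminus T}}\big((y_t)_S-\zeta\big)\prod_{j\notin T}\alpha_j\prod_{j\in T}w_j(z_j,1), \tag{8}$$

where $I_{S\setminus T}$ is the diagonal indicator matrix of $S\setminus T$. Whenever this weight is positive, $|\zeta_j-u_j|\le R$ for all $j\in S$.

## B Proofs of Sections 2.1 and 2.2

We use three published results.

**Spectral condition [17].** If $\varepsilon\in\{\pm1\}^r$ has law proportional to $\exp(\frac12\varepsilon^\top K\varepsilon)$ with $0\preceq K\prec I$, then $(1-\|K\|)\operatorname{Var}(f)\le\sum_i\mathbb E\operatorname{Var}(f\mid\varepsilon_{-i})$. Adding $I/4$ to $K$ does not change the law. So for symmetric $K$ with $\|K\|\le1/4$,

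$$\operatorname{Var}(f)\le2\sum_i\mathbb E\operatorname{Var}(f\mid\varepsilon_{-i}). \tag{9}$$

**Matrix Chernoff bound [21].** Let $Y$ be a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $b$. Then $\|Y\|\le6\|\mathbb EY\|+b\lambda$, except with probability at most $r2^{-\lambda}$.

**Park–Pham theorem [22].** There is an absolute constant $K_0$ with the following property. Let $X_a$ contain each element of a finite set independently with probability $a$. Let $\mathcal E$ be an increasing family of subsets whose minimal members have size at most $k$, with $\mathbb P(X_a\in\mathcal E)<1/2$. Then, for $q=a/(K_0\log 2k)$, there is a family $\mathcal G$ with $\sum_{S\in\mathcal G}q^{|S|}\le1/2$ such that every member of $\mathcal E$ contains a member of $\mathcal G$.

### B.1 The distributions $\pi_t$ are posteriors

Drop the index $j$, and consider the measure with density $\varphi_v(u-z)w(z,b)$ on triples $(u,z,b)$. Recall that $w$ depends on $u$. On $\{|z-u|\le R\}$, its $(u,z)$-marginal equals the true density $\varphi_v(u-z)p(z)$. Outside this set, both $\alpha\gamma(z)$ and $|\alpha\gamma(z)-p(z)|$ are at most $p(z)+p(u)$. Since $\mathbb P(|\mathcal N(0,v+1)|>R)\le e^{-\lambda}$, the $L^1$ distance to the true law is at most $2e^{-\lambda}$. So is the mass of $\{|z-u|>R\}$.

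**Irregular sources are rare.** Since $v+1\le3\tau/2$, the atomic type contributes to $\{b=0\}$ a mass of at least

$$\nu(\mathcal A)-e^{-\lambda}-e^{-\Delta^2/(12\tau)}.$$

For the flat type, let $p_c=d*\varphi\le p$. Using $\int\varphi'=0$ and $\omega(t)\le(1+t)\omega(1)$,

$$\|p_c\|_\infty\le\|p_c'\|_{L^1}\le\int\omega(|t|)\,|t|\varphi(t)\,dt\le2\omega(\sqrt\tau).$$

Moreover, $\alpha\ge p_c(u)-\int_{u-R}^{u+R}|p_c'|$, and the values of $u$ of atomic type have total length at most $2R|\mathcal A|$. The flat type therefore contributes at least $\|d\|_{L^1}-4R(1+|\mathcal A|)\omega(\sqrt\tau)$. Subtracting from the total mass, we find that $\{b=1\}$ has mass at most

$$\rho_1=3e^{-\lambda}+4R\rho .$$

If one type has mass below $\sqrt{\rho_1}$, we merge it with the other. For those values of $u$, set $\alpha=0$, and take $\gamma=\varphi(\cdot-u)$ or $\gamma=1$ according to the new type. The two bounds $2e^{-\lambda}$ still hold, and $\{b=1\}$ now has mass at most $\rho_1+\sqrt{\rho_1}$. With or without merging, the normalized measure satisfies

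$$\mathbb P(b=1\mid\text{type})\le\rho_2:=3\sqrt{\rho_1}. \tag{10}$$

**A modified joint law.** Let $\tilde{\mathbb P}$ draw the triples $(u_j,z_j,b_j)$ independently from this normalized measure. It then draws $y_1,\dots,y_L$ from their true Gaussian conditional law given $(z,u)$. Under $\tilde{\mathbb P}$, the density of $(z,b,y_0,\dots,y_t)$ is proportional to

$$\varphi_{\Gamma_t}(y_t-z)\prod_jw_j(z_j,b_j)\prod_{i=1}^t\varphi_{\Gamma_{i-1}-\Gamma_i}(y_{i-1}-y_i).$$

Thus $\pi_t$ is exactly the conditional law of $(z,b)$ given $(y_0,\dots,y_t)$ under $\tilde{\mathbb P}$.

Before normalization, the marginal of $(z,y_0,\dots,y_L)$ is within $(1+2e^{-\lambda})^k-1\le4ke^{-\lambda}$ of the true law in $L^1$. The normalized laws are therefore within $4ke^{-\lambda}$ in total variation. Conditioning on the path, the $L^1$ bound also reads

$$\mathbb E\,\Big\|\frac{Z_L}{Z(y)}\,\pi_L(dz)-\mathrm{Law}(z\mid y)\Big\|_{L^1}\le4ke^{-\lambda}, \tag{11}$$

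with expectation under the true law. Hence both $\mathbb E|Z_L/Z(y)-1|$ and $\mathbb E\,\mathrm{TV}(\pi_L(dz),\mathrm{Law}(z\mid y))$ are at most $4ke^{-\lambda}$.

**Choice of constants.** The numbers $R$, $1/\eta$ and $\log2k$ are at most $(C_0\Lambda)^{O(1)}$, with exponents independent of $C_0$. Also $e^{-\lambda}\le N^{-C_0}$, $N\ge20$ and $2<\Lambda\le N^2$. Taking first $C_0$ and then $C$ large, (4) gives

$$4\sqrt{\rho_2}\le\frac{\eta^4}{K_0\log2k}. \tag{12}$$

### B.2 Submatrices on a spread set

Call a random set $T\subset\{1,\dots,k\}$ *$q$-spread* if $\mathbb P(S\subset T)\le q^{|S|}$ for all $S$.

**Lemma 6.** *If $T$ is $q$-spread with $q\le a/(K_0\log2k)$, then $\mathbb P(T\in\mathcal E)\le6\,\mathbb P(X_a\in\mathcal E)$ for every increasing family $\mathcal E$.*

*Proof.* Let $\mu=\mathbb P(X_a\in\mathcal E)$. We may assume $0<\mu\le1/4$. Take $r=\lfloor1/(4\mu)\rfloor\ge1/(8\mu)$ disjoint copies of the ground set, and consider the event that $\mathcal E$ occurs in some copy. Its minimal members have size at most $k$, and under independent sampling it has probability at most $1/4$.

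The union of $r$ independent copies of $T$ is $q$-spread. By the Park–Pham theorem and a union bound over $\mathcal G$, it realizes the event with probability at most $1/2$. Thus $(1-\mathbb P(T\in\mathcal E))^r\ge1/2$, which gives $\mathbb P(T\in\mathcal E)\le(\log2)/r\le6\mu$. ∎

**Lemma 7.** *Let $V$ be a fixed symmetric matrix with $\|V\|\le v$, and join $i\ne j$ when $|V_{ij}|>\eta v$. Let $T$ be $q$-spread with $q\le\eta^4/(K_0\log2k)$. Let $V^\circ$ be the block-diagonal part of $V_{TT}$ along the connected components of the graph induced on $T$. Except with probability $222k\eta^{-2}2^{-\lambda}$,*

$$\text{all components have size at most }\ell,\qquad\|V_{TT}-V^\circ\|\le18v\eta\lambda. \tag{13}$$

*Proof.* The rows of $V/v$ have norm at most 1. So the graph has degree at most $\eta^{-2}$, and the entries of $V/v$ on edges have absolute row sums at most $1/\eta$. Let $H$ be $V/v$ with these entries and the diagonal set to zero. Its entries are at most $\eta$ in absolute value, its rows have norm at most 1, and $\|H\|\le3/\eta$.

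The matrix $(V_{TT}-V^\circ)/v$ is $H_{TT}$ minus its block-diagonal part, so its norm is at most $2\|H_{TT}\|$. It suffices to exclude two increasing events: a component larger than $\ell$, and $\|H_{TT}\|>9\eta\lambda$. By Lemma 6, we may replace $T$ with $X=X_a$, where $a=\eta^4$, at the cost of a factor 6.

There are at most $k(e\eta^{-2})^\ell$ connected sets of size $\ell+1$. The first event thus has probability at most $k(e\eta^{-2})^\ell a^{\ell+1}\le k\eta^\ell\le ke^{-\lambda}$.

For the second event, fix $S\subset\{1,\dots,k\}$. The sets $X'=X\cap S$ and $X''=X\setminus S$ are independent. Let $H''$ consist of the columns of $H$ in $X''$. We apply the Chernoff bound to the outer products of these columns, and then to the squared entries of each row. Except with probability $2k2^{-\lambda}$,

$$\|H''\|^2\le54a/\eta^2+\lambda\le2\lambda,\qquad\max_i\|H''_{i\cdot}\|^2\le6a+\eta^2\lambda\le2\eta^2\lambda .$$

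Condition on such an $X''$, and apply the bound to the rows in $X'$. Except with probability $k2^{-\lambda}$,

$$\|H_{X'X''}\|^2\le12a\lambda+2\eta^2\lambda^2\le4\eta^2\lambda^2 .$$

Now take $S$ uniformly at random. Since $H$ has zero diagonal, $H_{XX}=4\,\mathbb E_SH_{X'X''}$, where the matrices are padded with zeros. Therefore

$$\|H_{XX}\|\le8\eta\lambda+\frac{12}\eta\,\mathbb P_S\big(\|H_{X'X''}\|>2\eta\lambda\big).$$

By Markov's inequality, this exceeds $9\eta\lambda$ with probability at most $36k\eta^{-2}2^{-\lambda}$. Adding the two probabilities and multiplying by 6 concludes. ∎

### B.3 Proof of Proposition 3

Let $(z^1,b^1)$ and $(z^2,b^2)$ be conditionally independent samples from $\pi_t$. Denote their states by $\xi^1,\xi^2$ and their irregular sets by $T^1,T^2$, and put $T=T^1\cup T^2$. Call the pair *good* if (13) holds for $V=V_t$, and $|z^r_j-u_j|\le R$ for all $j$ and $r=1,2$. Let $\beta_t$ be the probability under $\pi_t\otimes\pi_t$ that the pair is not good.

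**Most pairs are good.** Draw the path under $\tilde{\mathbb P}$. By B.1, each $(u,z^r,b^r)$ then has the product law defined there. Condition on the types alone. This fixes $V_t$. By (10), each $T^r$ contains each source independently with probability at most $\rho_2$.

If a nonempty set $S$ lies in $T$, one of the $T^r$ contains at least half of it. Hence

$$\tilde{\mathbb P}(S\subset T\mid\text{types})\le2\cdot2^{|S|}\rho_2^{|S|/2}\le(4\sqrt{\rho_2})^{|S|}.$$

By (12), Lemma 7 applies. Some $|z_j^r-u_j|$ exceeds $R$ with probability at most $6ke^{-\lambda}$, and returning to the true law of the path costs $4ke^{-\lambda}$. This gives the bound on $\mathbb E\beta_t$.

**Exchanging components.** Now fix the path. For some vector $\mu$, we can write (6) as

$$\pi_t(z,b)\propto\varphi_V(z-\mu)\prod_j\psi_j(z_j,b_j),\qquad\psi_j=w_j/\gamma_j .$$

The factor $\psi_j(z,0)=\alpha_j$ does not depend on $z$. We may therefore integrate out both samples outside $T$. For fixed $T$, the density of what remains is proportional to

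$$\prod_{r=1,2}\Big[\varphi_{V_{TT}}(z_T^r-\mu_T)\prod_{j\in T}\psi_j(z_j^r,b_j^r)\Big]. \tag{14}$$

Let $\mathcal F$ record $T$ and, for each component $B$ of $T$, the unordered pair $\{(z^1_B,b^1_B),(z^2_B,b^2_B)\}$. Order each pair by a fixed rule, and let $\varepsilon_B=\pm1$ indicate which member belongs to the first sample. Then

$$z_T^1=\bar z+D\varepsilon,\qquad z_T^2=\bar z-D\varepsilon,$$

where $\bar z$ and $D$ are $\mathcal F$-measurable, and column $B$ of $D$ is supported on $B$.

The product of the $\psi_j$ in (14) does not depend on $\varepsilon$, and the Gaussian terms that are linear in $\varepsilon$ cancel. Given $\mathcal F$, the law of $\varepsilon$ is thus proportional to $\exp(-\varepsilon^\top D^\top V_{TT}^{-1}D\varepsilon)$. The matrix $D^\top(V^\circ)^{-1}D$ is diagonal, so this is the Ising model with

$$K=-2D^\top\big(V_{TT}^{-1}-(V^\circ)^{-1}\big)D .$$

For a good pair, $\|D\|^2\le\ell R^2\le\lambda R^2$. Both $V_{TT}$ and $V^\circ$ are at least $I/2$, so (13) gives

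$$\|K\|\le2\cdot\lambda R^2\cdot4\cdot18v\eta\lambda<1/4 .$$

Let $E\in\mathcal F$ be the event that $\|K\|\le1/4$ and that all components belong to $\mathcal B_t$. It has probability at least $1-\beta_t$.

**Conclusion.** The difference $f=g(\xi^1)-g(\xi^2)$ is odd in $\varepsilon$, so $\mathbb E[f\mid\mathcal F]=0$. Let $g_B=\mathbb E_{\pi_t}[g\mid\xi_{B^c}]$. For a component $B$, both $g_B(\xi^1)$ and $g_B(\xi^2)$ are determined by $(\mathcal F,\varepsilon_{-B})$. Consequently,

$$\operatorname{Var}(f\mid\mathcal F,\varepsilon_{-B})\le2\sum_{r=1,2}\mathbb E\big[(g-g_B)^2(\xi^r)\mid\mathcal F,\varepsilon_{-B}\big].$$

Apply (9) on $E$, and enlarge the sum over components to a sum over $\mathcal B_t$. We obtain

$$2\operatorname{Var}_{\pi_t}(g)=\mathbb Ef^2\le8\sum_{B\in\mathcal B_t}\mathbb E_{\pi_t}(g-g_B)^2+\beta_t(\operatorname{osc}g)^2,$$

which implies (7). ∎

### B.4 Proof of Theorem 1

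**Cost of the updates.** By definition, $\eta^{-\ell}\le e^\lambda/\eta=N^{O(1)}$. The family $\mathcal B_t$ has at most $k(e\eta^{-2})^\ell=N^{O(1)}$ members. It can be listed by growing connected sets one vertex at a time.

To resample a block $B$, enumerate its possible irregular subsets $S$. For each one, the conditional weight of $z_S$ is a Gaussian density times a product of scalar functions. It is supported on the cube $\|z_S-u_S\|_\infty\le R$. The Gaussian has a precision matrix $P\preceq2I$, since it is a conditional of a marginal of $\mathcal N(\mu,V_t)$.

Expand the Gaussian around $u_S$, and absorb its linear term into the scalar functions. The only coupled factor left is $\exp(-\frac12(z_S-u_S)^\top P(z_S-u_S))$. Its logarithm has gradient at most $2R\sqrt\ell$, so it varies by at most 1 on a cell of side $1/(2R\ell)$. There are at most $(2+4R^2\ell)^\ell\le\eta^{-\ell}$ pairs of a subset and a cell.

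Replace the coupled factor on each cell by its value at the centre. The resulting distribution is sampled with scalar routines. As a proposal for exact rejection sampling, it is accepted with probability at least $e^{-2}$. An update therefore costs $N^{O(1)}$ expected operations, and so does the whole algorithm.

**Consecutive distributions are close.** Except with probability $2kLe^{-\lambda}$, for all $t\geq 1$,

$$\|y_t-u\|_\infty\le R,\qquad\|y_t-y_{t-1}\|_\infty\le R/\sqrt L .$$

We work on this event. The argument of the Gaussian in (8) has norm at most $2R\sqrt k$. Its covariance is at least $I$, and changes by at most $v/L$ at each step.

For $\Sigma\succeq I$, the function $\log\varphi_\Sigma(x)$ has gradient at most $\|x\|$ in $x$. Its derivative in $\Sigma$, along a direction of spectral norm 1, is at most $(k+\|x\|^2)/2$. Hence, on the common support of the weights,

$$|\log W_t-\log W_{t-1}|\le\frac{2kR^2}{\sqrt L}+\frac{5kR^2v}{2L}\le1. \tag{15}$$

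In particular, $\pi_{t-1}\le e^2\pi_t$ as laws of $\xi$.

**Sampling.** The transition operator $P_t$ of a block update is an average of orthogonal projections in $L^2(\pi_t)$. Thus $P_t^2\preceq P_t$, and (7) gives

$$\operatorname{Var}(P_tg)\le\operatorname{Var}(g)-\langle g,(I-P_t)g\rangle\le\Big(1-\frac1{4|\mathcal B_t|}\Big)\operatorname{Var}(g)+\frac{\beta_t(\operatorname{osc}g)^2}{4|\mathcal B_t|}.$$

The operator does not increase oscillations. We iterate from $g=d\pi_{t-1}/d\pi_t\in[0,e^2]$. After $4\lambda|\mathcal B_t|$ updates, the variance is at most $e^4(e^{-\lambda}+\beta_t)$.

Markov kernels contract total variation, so the errors of successive stages add. Given the path, every $\xi^{(t)}$ is therefore within

$$\epsilon=4\sum_{i=1}^L\sqrt{e^{-\lambda}+\beta_i}$$

of $\pi_t$ in total variation. By Proposition 3, $\mathbb E\epsilon\le70L\sqrt k\,\eta^{-1}2^{-\lambda/2}$.

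Given $z$, the true sources are independent of $y$, and have the scalar laws used in step 3. With (11), the expected total variation error of $\hat s$ is at most $\mathbb E\epsilon+(2L+4)ke^{-\lambda}$.

**Likelihood.** We have $Z_{t+1}/Z_t=\mathbb E_{\pi_t}[W_{t+1}/W_t]$, and by (15) the integrand lies in $[1/e,e]$. With $L'=O(L^2\lambda/\delta^2)$ exact samples, Hoeffding's inequality gives the logarithm of this ratio to within $\delta/(2L)$, except with probability $2e^{-\lambda}$. Using our samples instead adds at most $LL'\,\mathbb E\epsilon$ to the total failure probability. Finally, by (11), $|\log Z_L-\log Z(y)|\le\delta/2$ except with probability $16ke^{-\lambda}/\delta$.

Each of these errors is at most $(C_0N)^{O(1)}2^{-\lambda/2}$, with an exponent independent of $C_0$. For a large absolute $C_0$, they sum to less than $\delta$. ∎

### B.5 Proof of Corollary 2

We have $\tau\le\sigma^2/m$. In the first two cases, take for $\mathcal A$ the set of atoms and substitute in (3). In the third, choose finitely many atoms so that the first term of (3) is below $\Lambda^{-C}/3$. The other two terms tend to zero with $\tau$, since translation is continuous in $L^1$. ∎

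## C Proof of Proposition 4

Let $G(s,x)$ be the gradient at $\theta_0$ of the complete log-likelihood. The score is $S(x)=\mathbb E_{\theta_0}[G\mid x]$. Since $G$ is quadratic in $(s,x)$, each of its moments is $M^{O(1)}$. For $C'$ large, the truncation $\bar G=G\,\mathbf 1_{\|G\|\le n^{1/10}}$ therefore satisfies $\mathbb E_{\theta_0}\|G-\bar G\|^2\le n^{-3}$.

Let $\hat S(x)$ be the average of $\bar G(\hat s,x)$ over $n^3$ independent runs of Algorithm 1 at $\theta_0$. Since $\kappa=M^{O(1)}$, this takes $n^{O(1)}$ operations. By Theorem 1,

$$\|\hat S\|\le n^{1/10},\qquad\mathbb E_{\theta_0}\|\hat S-S\|^2=O(n^{1/5-3})\le n^{-2}.$$

On the ball $\|\theta-\theta_0\|\le n^{-1/3}$, the first two derivatives in $\theta$ of the joint density of $(s,x)$ have $L^1$ norm $M^{O(1)}$. Taylor's formula gives

$$\mathbb E_\theta\hat S=J(\theta-\theta_0)+O\big(M^{O(1)}n^{1/10-2/3}\big),\qquad\mathbb E_\theta\hat S\hat S^\top=J+O\big(M^{O(1)}n^{1/5-1/3}\big).$$

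Let $\hat J$ be the average of $\hat S\hat S^\top$ over $n^3$ samples simulated at $\theta_0$. By Hoeffding's inequality, $\|\hat J-J\|\le M^{O(1)}/n$ except with probability $o(1/n)$.

Let $\hat\theta$ be the projection on the ball of $\theta_0+\hat J^{-1}\bar S$, where $\bar S$ is the average of $\hat S$ over the data. If $\hat J$ is singular, return $\theta_0$. The decomposition into bias and variance gives

$$n\,\mathbb E_\theta\|\hat\theta-\theta\|^2\le\operatorname{tr}(J^{-1})+M^{O(1)}n^{-2/15}+o(1).$$

Taking $C'$ large concludes. ∎

## D Proof of Proposition 5

**Construction.** Let $k_0=\lfloor\kappa^{1/100}\rfloor$ and $n_0=\lceil\sqrt{k_0}\rceil$, and take a prime $q\in[k_0^{40},2k_0^{40}]$. We describe the mixing of the first $k_0$ sources, which we denote by $s$. The other sources are observed separately through the identity matrix.

Let $y'=s+\mathcal N(0,I/m)$, and let $H$ be the conditional entropy of $s$ given $y'$. The event $|y'_j|\le1/m$ has probability at least a constant times $e^{-m}$, and leaves constant entropy in $s_j$. So $H\ge k_0^{0.9}$ if $c$ is small. The variable $-\log\mathbb P(s\mid y')$ has mean $H$ and variance $O(k_0)$. It therefore lies in $[0.9H,1.1H]$ with probability $1-o(1)$.

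Set $r=\lceil H/(20\log k_0)\rceil$, draw $U$ uniformly in $\{0,\dots,q-1\}^{r\times k_0}$, and let

$$A^i=\begin{pmatrix}I\\k_0U/\sqrt m\end{pmatrix}.$$

The pooled precision $mI+k_0^2U^\top U$ has condition number at most $1+4k_0^{84}\le\kappa$, also after adding the other sources. The pair formed by $y'$ and $h=k_0Us+\mathcal N(0,I)$ is sufficient for $s$.

**A sampler recovers $s$.** Rounding $h/k_0$ gives $Us$ with probability $1-o(1)$. At most $e^{1.1H}$ vectors $s'$ have $\mathbb P(s'\mid y')\ge e^{-1.1H}$. Each $s'\ne s$ satisfies $Us'=Us$ with probability at most $q^{-r}\le e^{-2H}$. Thus the data determine $s$ with probability $1-o(1)$. A sampler with error at most $1/2$ returns it with probability at least $1/2-o(1)$.

**Recovery breaks LWE.** Replace $U$ with $XY+E\bmod q$. Here $X$ and $Y$ are uniform with inner dimension $n_0$, and $E$ has LWE errors as entries. With probability $1-o(1)$, these entries are at most $k_0$ in absolute value.

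The vector $Us$ is then determined by $Ys\bmod q$, $Es$ and $\lfloor Us/q\rfloor$. It takes at most

$$q^{n_0}(2k_0^2+1)^r(2k_0+1)^r\le e^{H/2}$$

values. Any procedure now recovers $s$ with probability at most $e^{H/2}e^{-0.9H}+o(1)=o(1)$.

Simulating data and testing for recovery thus distinguishes the two laws of $U$ with constant advantage. A hybrid argument over the columns gives advantage $\Omega(1/k_0)$ against LWE. The distinguisher has size $k^{O(1)}$, which is below $2^{n_0^{c_0}}$ for $C''$ large. This contradiction proves the first case.

**The singular law.** Take the instance above with $m=1$. Write $Q$ for its $k\times k$ precision matrix, and $y_{\rm bin}$ for its pooled observation. Giving the same mixing matrix to $4^{k^2}$ subjects yields $\Gamma=4^{-k^2}Q^{-1}$. With fresh sign vectors $b^{(l)}$, form

$$y=\sum_{l<k}2^{-l^2}b^{(l)}+2^{-k^2}y_{\rm bin}.$$

The omitted digits $l>k$ would shift $y$ by at most $4^{-k}\sqrt{k\|Q\|}=o(1)$ in the norm defined by $\Gamma^{-1}$. Hence $y$, jointly with the first $k$ digits, is within $o(1)$ in total variation of a sample from the model.

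With probability $1-o(1)$, the digits $l<k$ can be read from $y$ by rounding. The $k$-th digits of the first $k_0$ sources are then determined as in the binary case. A posterior sampler would return them with probability at least $1/2-o(1)$, which we have just excluded. ∎
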